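# A jury theorem for ensembles that share almost all their training data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vote among three classifiers trained on independent samples of size $m$ improves on a single classifier wherever the correct class is the most likely prediction. This guarantee costs $3m$ examples. We determine how many are needed when the learning algorithm and the data distribution are arbitrary. If the correct class leads by a margin $\gamma$, the answer is $m+\Theta(\min\{m,\sqrt{m\log(1/\gamma)}\})$, for any number of classes. Three members suffice. Up to a controlled error, their accuracy is a mixture of the accuracies of a completely dependent and a completely independent ensemble.

Above this threshold, with $s\le 2m$ additional examples, the best relative reduction in loss that an ensemble of fixed size can guarantee is $\gamma^{\Theta(m/s)}$. A gain at all positive margins at once takes exactly $2m+1$ examples. We also show that the longest possible plateau of a minimax error probability in $(0,1/3]$, starting at sample size $m$, has length $\Theta(\sqrt m)$.

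## 1 Introduction

The usual argument for voting is Condorcet's jury theorem [5, 14], which assumes independent voters. In bagging [2] and subagging [3], the members are trained on largely the same examples and are far from independent. For convex losses, Jensen's inequality still shows that averaging does no harm. For 0-1 loss it does not apply.

Bouckaert [1] showed that the accuracy $A$ of a vote over a set $Y$ of classes lies between $2\bar A-1$ and $|Y|\bar A$, where $\bar A$ is the mean member accuracy, and that these bounds are essentially tight. To describe actual ensembles, he proposed a mixture of $\bar A$ and the accuracy of an independent vote, and fitted a version of it to experiments. He asked for quantitative descriptions of more general ensemble methods.

Other guarantees put conditions on the joint behavior of the votes [10, 17, 18, 22], or concern consistent learners for a class of finite VC dimension [11, 19]. For an arbitrary learner, bagging is known to give stability [21]. Hoeffding's inequality for U-statistics [7] bounds the loss of subagging with $n$ examples, but credits it with only $\lfloor n/m\rfloor$ independent members. Even testing the risk of an arbitrary learner with good power needs $n$ to be many times $m$ [15]. We know of no earlier guarantee of a gain for every learner when $n<2m$, where any two training sets overlap.

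In this article we show that, at a fixed margin, $n=m+O(\sqrt m)$ is enough and cannot be improved. Counting votes does not achieve this. Our ensemble chooses the overlaps of three training sets at random and, for some overlaps, overrules the majority. This makes the mixture form proposed in [1] a theorem, valid for all learners, distributions and numbers of classes.

The construction uses low degree polynomials of the kind developed for approximate inclusion-exclusion [13, 8] and for approximating the OR function [4]. A lower bound against methods that may inspect the data uses Shamir's secret sharing [20].

Section 2 fixes the setting. Section 3 gives the construction and matching bounds. Section 4 treats vanishing margins and general decision problems, and Section 5 concludes.

## 2 Terms and definitions

Examples are drawn independently from a distribution $P$ on a space $Z$. The set $Y$ of classes is finite and contains $0$ and $1$. A *learner* turns a training set $S\in Z^m$ into a classifier. It may be randomized, with fresh randomness in each call.

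Fix a test instance with true class $y$. The *vote* of a classifier is its prediction on this instance, and $\pi_c(S)$ is the probability that training on $S$ gives the vote $c$. A probabilistic classifier is covered by drawing its vote from its predicted distribution. We call $(\pi,P,y)$ a *problem*, and write
$$p_c=E\,\pi_c(S),\qquad \bar A=p_y,\qquad \bar L=1-\bar A .$$
The *margin* of the problem is $p_y-\max_{c\ne y}p_c$. Positive margin is a version of Breiman's order-correctness [2]. With more than two classes, it allows $\bar A<1/2$.

An *ensemble method* has $n=m+s$ examples, of which $s$ are called *spare*. It creates a *member* by choosing a sequence of $m$ distinct indices, and receives the vote of the learner trained on those examples. After finitely many members it outputs a class. Its choices may depend on its own randomness and on earlier votes, but it does not otherwise see the problem or the examples. (Section 4.2 lifts this restriction.) It is *parallel* if all training sets are chosen before any vote is seen.

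The *accuracy* $A$ is the probability that the output is $y$, over the data and all randomization, and the *loss* is $L=1-A$. A method has *gain* $g$ at margin $\gamma$ if
$$L\le(1-g)\bar L$$
on every problem of margin at least $\gamma$. Let $G_k(m,s,\gamma)$ be the supremum of the gains of methods with at most $k$ members, and let $G_\infty$ be the supremum without a limit on size. A single member has gain $0$.

For three votes $C_0,C_1,C_2$, define two voting rules by
$$(V^+,V^-)=\begin{cases}(C_1,C_0)&\text{if } C_1=C_2,\\ (C_0,C_1)&\text{otherwise.}\end{cases}$$
So $V^+$ is the plurality vote with ties going to $C_0$, while $V^-$ follows $C_0$ when it is outvoted. If each vote is correct with probability $\bar A$, then
$$\Pr(V^\pm=y)=\bar A\pm\big[\Pr(C_1=C_2=y)-\Pr(C_0=y,\ C_1=C_2)\big].\tag{1}$$
Let $A_3$ be the accuracy of $V^+$ when the three training sets are independent. By (1),
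$$A_3-\bar A=p_y^2-p_y\sum_c p_c^2=p_y\sum_{c\ne y}p_c(p_y-p_c).\tag{2}$$
For a binary class this gives $A_3=3\bar A^2-2\bar A^3$.

## 3 Bounds on the gain under 0-1 loss

We first show that ordinary voting has no guaranteed gain when training sets overlap heavily. We then construct a method that has one, and show that its use of spare examples is optimal up to a constant factor.

### 3.1 Counting votes

**LEMMA 3.1** *Let $1\le s\le m$ and $\gamma<1$. Suppose the training sets are chosen independently and uniformly, and the output is a possibly randomized function of the votes alone. Then the method has no positive gain at margin $\gamma$.*

This covers subagging with any number of members and any fixed weights.

**Proof:** Let $\rho=m/n\ge1/2$, and let each example be *rare* with probability $\epsilon$. In the first problem $y=0$, and the learner errs exactly when its training set has a rare example. In the second $y=1$, and the learner errs with probability $(1-\rho)/\rho$ if there is a rare example, and never otherwise. All votes are $0$ or $1$. Both margins exceed $\gamma$ for small $\epsilon$, and the two values of $\bar L$ sum to at most $m\epsilon/\rho=n\epsilon$.

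If the data contain exactly one rare example, then in both problems the votes are independent and equal to $1$ with probability $\rho$. The true classes differ, so the two values of $L$ sum to at least $n\epsilon(1-\epsilon)^{n-1}$. Let $\epsilon\to0$. □

### 3.2 A mixture of dependent and independent voting

We will vary the overlap between training sets a little, and extrapolate to no overlap. The first lemma supplies the extrapolation weights. Its order of approximation is known [4], but we also need to control the size of the weights.

**LEMMA 3.2** *Let $B\ge1$ and $0\le J\le B$ be integers, and let $\beta=\exp(-(J+1)^2/(B+\frac12))$. There are reals $q_0,\dots,q_J$ with $\sum_j q_j=1$ and $\sum_j|q_j|\le6^J$ such that*
$$Q(d)=\sum_{j=0}^J q_j\binom{B-d}{j}\Big/\binom Bj$$
*satisfies $Q(d)^2\le\beta/(1-\beta)$ for $d=1,\dots,B$.*

**Proof:** For $0\le l\le B$, the discrete Chebyshev polynomials are
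$$f_l(x)=\sum_{j=0}^l(-1)^j\binom lj\binom{l+j}{j}\binom xj\Big/\binom Bj .$$
They are the Hahn polynomials with both parameters zero [9, Section 9.5]. They are orthogonal on $\{0,\dots,B\}$, with $f_l(B)=(-1)^l$ and
$$\sum_{x=0}^Bf_l(x)^2=\frac{(B+l+1)!\,(B-l)!}{(2l+1)\,(B!)^2}.$$
Put $\beta_l=\prod_{i=0}^{l-1}\frac{B-i}{B+1+i}$. The last sum equals $1/(\beta_l-\beta_{l+1})$. Consider the convex combination
$$H=\sum_{l=0}^J\frac{\beta_l-\beta_{l+1}}{1-\beta_{J+1}}\,(-1)^lf_l ,$$
and let $q_j$ be its coefficient of $\binom xj/\binom Bj$, so that $Q(d)=H(B-d)$. Then $\sum_jq_j=H(B)=1$. Since $\sum_j\binom lj\binom{l+j}j\le\sum_j\binom lj2^{l+j}=6^l$, we have $\sum_j|q_j|\le6^J$.

By orthogonality $\sum_xH(x)^2=1/(1-\beta_{J+1})$. Removing the term $x=B$ gives
$$\sum_{d=1}^BQ(d)^2=\frac{\beta_{J+1}}{1-\beta_{J+1}}.$$
Finally, $\frac{B-i}{B+1+i}=\frac{1-u}{1+u}\le e^{-2u}$ for $u=\frac{2i+1}{2B+1}$. Multiplying over $i=0,\dots,J$ gives $\beta_{J+1}\le\beta$. □

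Split the $m$ positions of a training set into $B$ blocks. For $f\in L^2(P^m)$, let $T_jf(S)$ be the expected value of $f$ after a uniformly random set of $j$ blocks of $S$ is replaced by fresh examples. Put $T=\sum_jq_jT_j$ and $\eta=\sqrt{\beta/(1-\beta)}$.

**LEMMA 3.3** *$E\,Tf=Ef$ and $\operatorname{Var}Tf\le\eta^2\operatorname{Var}f$.*

So a signed combination of small changes to the training set acts almost like replacing all of it.

**Proof:** Take the Hoeffding decomposition $f=\sum_Df_D$ over sets $D$ of blocks [6]. Its terms are orthogonal, $f_\emptyset=Ef$, and $f_D$ depends only on the blocks in $D$ and has mean zero in each of them. Replacing a set of blocks and averaging leaves $f_D$ unchanged if that set avoids $D$, and gives zero otherwise. Hence
$$T_jf_D=\binom{B-|D|}{j}\Big/\binom Bj\cdot f_D.\tag{3}$$
Thus $Tf_D=Q(|D|)f_D$, and Lemma 3.2 applies. □

Let $M=\sum_j|q_j|$. The *signed ensemble* is the following parallel method.

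1. Draw $i$ and $j$ independently from the distribution $(|q_0|,\dots,|q_J|)/M$.
2. Train $C_0$ on the first $m$ examples, $S$.
3. Train $C_1$ on $S$ with $i$ random blocks replaced by spare examples.
4. Independently, train $C_2$ on $S$ with $j$ random blocks replaced by other spare examples.
5. Output $V^+$ if $q_iq_j>0$, and $V^-$ otherwise.

**LEMMA 3.4** *With $\lambda=M^{-2}$, the signed ensemble satisfies, on every problem,*
$$\big|A-(1-\lambda)\bar A-\lambda A_3\big|\le\lambda(2\eta+\eta^2)\bar L .$$

**Proof:** Given $i$, $j$ and $S$, the three votes are independent with distributions $\pi(S)$, $T_i\pi(S)$ and $T_j\pi(S)$. The bracket in (1) is therefore
$$E\Big[T_i\pi_y\,T_j\pi_y-\pi_y\sum_cT_i\pi_c\,T_j\pi_c\Big].$$
The probability of $(i,j)$ times the sign used in step 5 is $\lambda q_iq_j$. Summing over $i$ and $j$,
$$A-\bar A=\lambda\,E\Big[(T\pi_y)^2-\pi_y\sum_c(T\pi_c)^2\Big].$$
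Write $T\pi_c=p_c+r_c$, where $Er_c=0$. By (2),
$$\frac{A-\bar A}{\lambda}-(A_3-\bar A)=E[(1-\pi_y)r_y^2]-\sum_{c\ne y}E[\pi_yr_c^2]-2E\Big[\pi_y\sum_cp_cr_c\Big].$$

We have $\operatorname{Var}\pi_c\le p_c(1-p_c)$, so both $\operatorname{Var}\pi_y$ and $\sum_{c\ne y}\operatorname{Var}\pi_c$ are at most $\bar L$. By Lemma 3.3, $E[(1-\pi_y)r_y^2]$ and $\sum_{c\ne y}E[\pi_yr_c^2]$ both lie in $[0,\eta^2\bar L]$, so they differ by at most $\eta^2\bar L$.

For the last term let $f=\sum_cp_c\pi_c$. Then
$$|f-p_y|=\Big|\sum_{c\ne y}(p_c-p_y)\pi_c\Big|\le1-\pi_y,$$
so $\operatorname{Var}f\le\bar L$. The last expectation is the covariance of $\pi_y$ and $Tf$. By Lemma 3.3 and Cauchy–Schwarz, its absolute value is at most $\eta\bar L$. □

**THEOREM 1** *Let $0<\delta\le1$, $\Lambda=\ln(10/\delta^2)$ and $\sqrt{10\Lambda m}\le s\le2m$. There are a parallel method with three members and a number $\lambda\in[e^{-36\Lambda m/s},1]$, both depending only on $m$, $s$ and $\delta$, such that on every problem*
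$$\big|A-(1-\lambda)\bar A-\lambda A_3\big|\le\lambda\delta\bar L.\tag{4}$$

**Proof:** Let
$$b=\Big\lfloor\frac{s^2}{10\Lambda m}\Big\rfloor,\qquad B=\Big\lceil\frac mb\Big\rceil,\qquad J=\Big\lfloor\frac s{2b}\Big\rfloor .$$
Then $1\le b\le m$ and $J\le B$. With $B$ blocks of size at most $b$, the signed ensemble uses at most $2Jb\le s$ spare examples. Since $B+\frac12\le 5m/(2b)$,
$$\frac{(J+1)^2}{B+\frac12}\ge\frac{s^2}{10mb}\ge\Lambda .$$
So $\beta\le\delta^2/10$, which gives $\eta\le\delta/3$ and $2\eta+\eta^2\le\delta$. Now Lemma 3.4 gives (4).

Also $b\ge s^2/(20\Lambda m)$, so $J\le10\Lambda m/s$ and $1\ge\lambda\ge36^{-J}\ge e^{-36\Lambda m/s}$. □

Note that no margin is assumed, and that neither the training sets nor $\lambda$ depend on the test instance. So (4) remains true when $A$, $\bar A$, $A_3$ and $\bar L$ are averaged over test instances. Whenever three independent samples would raise the overall accuracy by more than $\delta\bar L$, the signed ensemble raises it too.

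**CONSEQUENCE 3.1** *If $0<\gamma\le1/3$ and $9\sqrt{m\ln(1/\gamma)}\le s\le2m$, then a parallel method with three members has gain $\gamma^{300m/s}$ at margin $\gamma$.*

**Proof:** Margin at least $\gamma$ implies $p_y\ge\gamma$, so (2) gives $A_3-\bar A\ge\gamma^2\bar L$. Apply Theorem 1 with $\delta=\gamma^2/2$, for which $\Lambda=\ln(40/\gamma^4)\le8\ln(1/\gamma)$. We get $A-\bar A\ge\frac12\lambda\gamma^2\bar L$ with $\lambda\ge\gamma^{288m/s}$. Finally, $\frac12\gamma^2\ge\gamma^3\ge\gamma^{6m/s}$. □

### 3.3 Tightness

In this section let $m\ge36$, $e^{-m}\le\gamma\le1/3$ and $t=\sqrt{m\ln(1/\gamma)}$.

The examples are fair bits. The *count* $N$ of a training set is its number of ones, and $F$ is the distribution function of the count. Given $N$, the learner draws $U$ uniformly from $[F(N-1),F(N))$, so that $U$ is uniform on $[0,1)$ overall. Let
$$I_1=\Big[0,\frac{1-\gamma}2\Big),\qquad I_2=\Big[\frac{1-\gamma}2,1-\gamma\Big),\qquad I_3=[1-\gamma,1).$$
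For $i\in\{1,2,3\}$ and $y\in\{0,1\}$, problem $(i,y)$ has true class $y$, and its learner votes $1-y$ if $U\in I_i$ and $y$ otherwise. All six problems have margin at least $\gamma$, and their values of $\bar L$ sum to $2$.

*Figure 1: Votes in three of the six problems. The other three have all votes and classes reversed.*

| problem | $I_1$ | $I_2$ | $I_3$ | true class |
|---|---|---|---|---|
| $(1,0)$ | 1 | 0 | 0 | 0 |
| $(2,1)$ | 1 | 0 | 1 | 1 |
| $(3,0)$ | 0 | 0 | 1 | 0 |

As Figure 1 shows, a method must reach both $I_1$ and $I_3$ to tell these problems apart. Call a count $N$ *low* if $F(N-1)<(1-\gamma)/2$, and *high* if $F(N)>1-\gamma$. Only low counts can give $U\in I_1$, and only high counts can give $U\in I_3$.

**LEMMA 3.5** *If $N$ is low and $N'$ is high, then $N'-N\ge t/16$.*

**Proof:** First let $\ln(1/\gamma)<4$, so that $t<2\sqrt m$. We have $F(N')-F(N-1)>1/3$, and each count has probability at most $1/\sqrt m$. Hence $N'-N>\sqrt m/3-1\ge\sqrt m/6>t/16$.

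Otherwise let $r=\lfloor\frac14\ln(1/\gamma)\rfloor\ge\frac18\ln(1/\gamma)$ and $\ell=\lfloor m/r\rfloor\ge m/(2r)$. A sum $W$ of $\ell$ random signs has $EW^2=\ell$ and $EW^4\le3\ell^2$. By the Paley–Zygmund inequality and symmetry, $\Pr(W\ge\sqrt\ell/2)\ge3/32$.

Apply this to $r$ disjoint groups of $\ell$ bits. The sum of the remaining bits is at least its mean with probability at least $1/2$. Since $r\sqrt\ell/4\ge t/16$, the count is at least $m/2+t/16$ with probability at least
$$\tfrac12(3/32)^r>e^{-4r}\ge\gamma .$$
So every high count is at least $m/2+t/16$. By the symmetry of the binomial distribution, every low count is at most $m/2$. □

**LEMMA 3.6** *If $s<t/16$, every method has $L\ge\bar L$ on one of the six problems. For any $s\ge1$, a method with at most $k$ members has gain at most $2^{k+1}\gamma^{m/(512s)}$ at margin $\gamma$. For a parallel method, $2^{k+1}$ can be replaced by $2k$.*

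**Proof:** Fix the randomness of the method, and let $\mathcal S$ be the collection of index sequences it can request in response to votes in $\{0,1\}$. This collection does not depend on the data. With $k$ members it has fewer than $2^k$ elements, and at most $k$ for a parallel method. Let $\mathcal E$ be the event that $\mathcal S$ contains a training set with a low count and one with a high count.

Fix data outside $\mathcal E$. If no count in $\mathcal S$ is high, then for each $y$ the problems $(1,y)$ and $(2,1-y)$ have the same vote distribution on every training set in $\mathcal S$. They therefore give the same output distribution. Their true classes differ, so their conditional losses sum to at least $1$. If no count is low, the same holds for $(3,y)$ and $(2,1-y)$.

Averaging over the data and the randomness of the method, the six values of $L$ sum to at least $2(1-\Pr(\mathcal E))$. The six values of $\bar L$ sum to $2$, so the gain is at most $\Pr(\mathcal E)$.

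The count of a training set is the total number of ones minus the number $O$ of ones among its $s$ omitted examples. Two counts thus differ by at most $s$, and by Lemma 3.5 the event $\mathcal E$ is empty when $s<t/16$. In general, $\mathcal E$ requires $|O-s/2|\ge t/32$ for some element of $\mathcal S$. By Hoeffding's inequality [7], each element satisfies this with probability at most $2e^{-t^2/(512s)}=2\gamma^{m/(512s)}$. A union bound completes the proof. □

**THEOREM 2** *Let $m\ge36$, $e^{-m}\le\gamma\le1/3$ and $t=\sqrt{m\ln(1/\gamma)}$. For any number of classes:*

*(a) If $s<t/16$, then $G_\infty(m,s,\gamma)=0$.*

*(b) If $9t\le s\le2m$ and $k\ge3$, then*
$$\gamma^{300m/s}\le G_k(m,s,\gamma)\le2^{k+1}\gamma^{m/(512s)}.$$

**Proof:** Combine Consequence 3.1 and Lemma 3.6. □

### 3.4 Discussion

Below the threshold in (a), no ensemble helps every learner, however many members it has and however they are selected. A constant factor above it, three members chosen in advance do. At a fixed margin, their training sets agree in all but a fraction $O(1/\sqrt m)$ of the positions.

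With $s=\epsilon m$ and $m$ large, the gain $\gamma^{300/\epsilon}$ does not depend on $m$. It is very small, and we have not optimized the constants. The upper bound in (b) shows that the exponential dependence on $1/\epsilon$ cannot be avoided by an ensemble of fixed size. Large gains from a few heavily overlapping members must therefore come from properties of the particular learner or data.

## 4 Generalizations

We now remove two restrictions: that a lower bound on the margin is known, and that the method sees only votes.

### 4.1 Arbitrarily small margins

Call a method *safe* if $A\ge\bar A$ on every problem of positive margin.

**LEMMA 4.1** *Let $s=m+r$ with $1\le r\le m$. There is a parallel method with three members such that, for every $\gamma>0$ and every problem of margin $\gamma$,*
$$A-\bar A\ge\frac rm\,\gamma\,\bar A\bar L .$$

**Proof:** Train $C_0$ on $S$, train $C_1$ on $S$ with $r$ random positions replaced, and train $C_2$ on the other $m$ spare examples. Output $V^+$. Since $C_2$ is independent of $(C_0,C_1)$, equation (1) gives
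$$A-\bar A=\sum_c\Pr(C_0=y,\ C_1=c)\,(p_y-p_c)\ge\gamma\,\big(p_y-E[\pi_yT_r\pi_y]\big),$$
where $T_r$ is taken with $B=m$. The factor in (3) is at most $1-r/m$ for $D\ne\emptyset$. Hence $E[\pi_yT_r\pi_y]\le p_y^2+(1-r/m)\,p_y(1-p_y)$, and the claim follows. □

**LEMMA 4.2** *Let $Y=\{0,1\}$ and consider a safe method. If $s\le m$, then for every value of $\bar A$ there is a problem on which $A=\bar A$. If $s<m$, then $A=\bar A$ on every problem.*

In words, with fewer than $2m$ examples, a method that never hurts also never helps.

**Proof:** Describe a learner by $\pi=\pi_1$. Let $p=E\pi$, and let $\Delta$ be the probability of output $1$ minus $p$, so that $A-\bar A=\pm\Delta$. Safety means that $\Delta\le0$ for $p<1/2$ and $\Delta\ge0$ for $p>1/2$. In particular $\Delta=0$ for $p\in\{0,1\}$, so the method outputs $0$ almost surely when all votes are $0$.

Given $\pi$ and $P$ on $Z$, add two symbols $*$ and $\circ$. Draw each example from $P$ with probability $a$, let it be $*$ with probability $b$, and let it be $\circ$ otherwise. Let $\pi'$ equal $\pi$ on $Z^m$ and $0$ elsewhere. Let $\pi''$ equal $1$ if all $m$ examples are $*$, and $0$ elsewhere. The means of these learners are $pa^m$ and $b^m$. Their values of $\Delta$ are polynomials $\Delta'(a)$ and $\Delta''(b)$ of degree at most $n$, and $\Delta''$ does not depend on $\pi$ or $P$.

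Now consider the learner $\pi'+\pi''$. If the data have fewer than $m$ examples from $Z$, or fewer than $m$ stars, then one summand vanishes on every training set. On such data, the probability of output $1$ is the sum of the probabilities for $\pi'$ and $\pi''$. This covers all data when $n<2m$. When $n=2m$, it omits only data with exactly $m$ examples of each of the two kinds. So $\pi'+\pi''$ has
$$\Delta=\Delta'(a)+\Delta''(b)+\kappa a^mb^m,\tag{5}$$
where $\kappa$ does not depend on $a$ or $b$, and $\kappa=0$ if $n<2m$. By safety and continuity, (5) vanishes whenever $pa^m+b^m=1/2$ with $a,b>0$ and $a+b<1$.

First take $\pi\equiv1$, so that $\Delta'$ and $\Delta''$ are the same polynomial. For small $b>0$ we obtain
$$\Delta''(b)=-\Delta''\big((\tfrac12-b^m)^{1/m}\big)-\kappa(\tfrac12-b^m)b^m .$$
The right side is a convergent power series in $b^m$. So $\Delta''$ is a polynomial in $b^m$, of degree at most two in that variable. It vanishes at $b^m=0$, $\frac12$ and $1$, and hence identically. This proves the first claim.

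If $n<2m$, take any $\pi$ and $P$, a small $a>0$, and $b=(\frac12-pa^m)^{1/m}$. Then (5) gives $\Delta'(a)=0$. So the polynomial $\Delta'$ is zero, and $\Delta'(1)=0$ is the second claim. □

**THEOREM 3** *There is a method with $A>\bar A$ on every problem with positive margin and $\bar A<1$ if and only if $n\ge2m+1$.*

**Proof:** Lemma 4.1 with $r=1$ gives such a method. Conversely, restrict such a method to binary problems and replace any other output by $0$. It is safe, the case $\bar A=1$ following by continuity from learners that err independently with small probability. If $n\le2m$, this contradicts Lemma 4.2. □

**CONSEQUENCE 4.1** *For $m\ge36$ and $0<\gamma\le1/3$, the least $s$ with $G_\infty(m,s,\gamma)>0$ is*
$$\Theta\big(\min\{m,\sqrt{m\ln(1/\gamma)}\}\big),$$
*with absolute constants. The same holds for $G_3$.*

**Proof:** The upper bound follows from Consequence 3.1 and from Lemma 4.1, which gives gain $\gamma^2/m$ at $s=m+1$. The lower bound is Theorem 2(a), applied at margin $\max\{\gamma,e^{-m}\}$. □

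### 4.2 Methods that see the data

A *decision problem* is a family of distributions, each with one correct answer in $Y$. Let $R(m)$ be its minimax error probability, over all randomized rules that see $m$ independent observations. Le Cam [12] and Mammen [16] bound the value of additional observations from above, under conditions on dimension. Our results bound it from below without such conditions.

**THEOREM 4** *(a) For every decision problem with $R(m)\le1/3$, and every $s$ with $11\sqrt m\le s\le2m$,*
$$R(m+s)\le\big(1-4^{-300m/s}\big)R(m).$$

*(b) For every $m\ge36$ there is a binary decision problem with $R(m+s)=R(m)=1/3$ for all $0\le s\le\sqrt m/16$.*

So order $\sqrt m$ spare examples are needed even by a method that reads the data and knows the learner.

**Proof:** (a) A rule with worst case error at most $3/8$ is a learner with margin at least $1/4$ under every distribution in the family. Apply Consequence 3.1 with $\gamma=1/4$ to rules whose worst case errors tend to $R(m)$.

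(b) Take the six problems of Section 3.3 with $\gamma=1/3$, so that each has $\bar L=1/3$. For problem $(i,y)$, let $v(N)$ be the probability of vote $1$ at count $N$. We arrange for the data to reveal $v(N)$ only if they contain a training set of count $N$.

Let $\mathbb F$ be a finite field with more than $6m^2$ elements, and let $\epsilon=m^2/|\mathbb F|$. Encode the at most $6(m+1)$ possible values of $v$ injectively in $\mathbb F$. For each $N$, write the code of $v(N)$ as a sum $\sigma_{N,1}+\sigma_{N,0}$ of two *secrets*, with *thresholds* $N$ and $m-N$ respectively. For each secret of threshold $r\ge1$, choose a polynomial of degree less than $r$ with that secret as constant term. An observation consists of

- a fair bit $b$ and an independent uniform nonzero $w\in\mathbb F$,
- the values at $w$ of the polynomials belonging to the secrets $\sigma_{N,b}$,
- the two secrets of threshold zero, and
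- independently with probability $3\epsilon$, the answer $y$.

The family contains one distribution for each choice of $(i,y)$, secrets and polynomials.

Suppose we have $m$ observations with $N$ ones. With probability at least $1-\epsilon$ their points $w$ are distinct, and interpolation recovers $v(N)$. Output the answer if it is revealed, and otherwise vote $1$ with probability $v(N)$, or arbitrarily if two points coincide. The error is at most $(1-3\epsilon)(\frac13+\epsilon)\le\frac13$.

For $n=m+s$ observations, choose $(i,y)$, the splittings into secrets, and the remaining coefficients uniformly and independently. Condition on the bits, on the points $w$, and on the answer not being revealed. Let $N_0$ be the number of ones. Fewer than $r$ values of a random polynomial of degree less than $r$, taken at nonzero points, are independent of its constant term [20]. So $\sigma_{N,1}$ is hidden for $N>N_0$, and $\sigma_{N,0}$ is hidden for $N<N_0-s$. The other summand alone is uniform.

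The conditional distribution of the data therefore depends on $(i,y)$ only through $v(N)$ for $N_0-s\le N\le N_0$. By Lemma 3.5, this range does not contain both a low and a high count. As in Lemma 3.6, there are two disjoint pairs of problems with opposite answers and identical conditional distributions. Any rule thus has average error at least $\frac13(1-3\epsilon)^n$.

Finally, take the union of these families over all such fields, on disjoint observation spaces. Then $R(m)\le1/3\le R(m+s)$. Since $R$ is nonincreasing, equality holds. □

## 5 Conclusion

A jury theorem under 0-1 loss does not need independent training sets. For any learner and any number of classes, three members that differ in $O(\sqrt{m\log(1/\gamma)})$ examples can be combined into a classifier that is more accurate wherever the margin is at least $\gamma$ and the loss is not already zero. This order is optimal, and a guarantee for all margins at once takes exactly $2m+1$ examples. The order $\sqrt m$ also governs how long a minimax error probability in $(0,1/3]$ can stay constant.

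The thresholds hold for ensembles of any size, but our upper bound on the gain above the threshold weakens as the ensemble grows. We do not know whether very large ensembles can guarantee a gain that is polynomial in $s/m$ at a fixed margin.
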